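\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\ext}{\mathcal{E}}
\newcommand{\rd}{\mathcal{R}_d}
\newcommand{\defeat}{\hookrightarrow}

\begin{document}

\title{A Short Proof of a Corrected Representation Theorem for Prioritised Default Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The representation theorem of Young, Modgil and Rodrigues identifies the extension of a prioritised default theory with the conclusions of the stable extension of an ASPIC$^+$ defeat graph. We show that it is false as stated, using four defaults. We then add one clause to the definition of their structure preference order, and give a short proof of the corrected theorem under the original hypotheses: finitely many closed normal defaults, a total priority and consistent facts. The stable extension turns out to be the only complete extension. The same argument proves the uncorrected statement in every instance where it is true.
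\end{abstract}

\tableofcontents

\section{Introduction}

Dung's argumentation theory \cite{Dung} explains a non-monotonic inference by exhibiting an argument that survives its counterarguments. Young, Modgil and Rodrigues \cite{YMR} proposed such an explanation for Brewka's prioritised default logic (PDL) \cite{Brewka}, using the ASPIC$^+$ framework \cite{MP}. They rearrange the defaults into a \emph{structure preference order}, and compare two arguments at the defaults they do not share. Their main result, the representation theorem \cite[Theorem 4.5]{YMR}, concerns finite, totally ordered theories with consistent facts. It states that the arguments built from the non-blocked defaults form the unique stable extension, and that their conclusions form the PDL extension. The result reappears, with the same order, in \cite{YMRaamas,YMRpo}.

Related representations have been studied since. Liao et al.\ \cite{Liao} capture the greedy application of totally ordered norms by comparing unshared rules, in a language of literals where arguments are paths. Pardo and Stra{\ss}er \cite{PS} address problems in earlier translations and treat modular orders. Chen et al.\ \cite{Chen} approximate PDL by a lookahead comparison. Pardo et al.\ \cite{Pardo} define an attack relation from PDL extensions, and show that each such extension is a stable belief set under it.

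The aim of this note is a simple proof of the representation theorem. \emph{The statement in \cite{YMR} cannot be proved as it stands, because it is false.} Its order allows a blocked default to supply the antecedent of another default, which PDL never does. We are not aware of an earlier report of this failure. Once that possibility is removed, the theorem holds for the same class of theories, with the same arguments, attacks and comparison of sets of rules.

The proof rests on one observation: every unwanted argument is defeated by a \emph{strictly} preferred argument built from non-blocked defaults. This gives stability at once, and uniqueness by induction. The separate algorithm for uniqueness, the nested case analysis and both appendices of \cite{YMR} are then unnecessary. We take definitions from \cite{YMR}, but none of its results.

Section \ref{sec:back} fixes the definitions. Section \ref{sec:corr} gives the counterexample and the correction. Section \ref{sec:proof} contains the whole proof. Section \ref{sec:cons} determines when the uncorrected statement holds and checks normative rationality, and Section \ref{sec:disc} concludes. Appendix \ref{app}, which the main proof does not need, obtains the same correspondence from a preference whose definition involves no logical tests.

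\section{Background}\label{sec:back}

\subsection{Abstract Argumentation}

Let $\defeat$ be a defeat relation on a set $\alg$ of arguments. A set of arguments is \emph{conflict-free} iff no member defeats a member.\footnote{One may instead require that no member attacks a member. All our results hold under both conventions.} It \emph{defends} $A$ iff every defeater of $A$ is defeated by one of its members. A conflict-free set is a \emph{complete extension} iff it contains exactly the arguments it defends, and a \emph{stable extension} iff it defeats every argument outside it. A stable extension is complete: the defeaters of its members lie outside it, and to defend an outsider it would have to defeat one of its own members.

\subsection{Prioritised Default Logic}

We work with first order sentences. $Th$ denotes deductive closure, and $T+\phi:=Th(T\cup\set{\phi})$. A \emph{linearised prioritised default theory} (LPDT) consists of a consistent, possibly infinite, set $W$ of facts, a finite set of closed normal defaults, and a strict total order $<$ on the defaults. Greater means more prioritised.

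We identify the default $\frac{\theta:\phi}{\phi}$ with the defeasible rule $r=(\theta\Rightarrow\phi)$, and write $Ante(r):=\theta$ and $Cons(r):=\phi$. The set of these rules is $\rd$, and $N:=|\rd|$. The rule $r$ is \emph{active} in $T$ iff $\theta\in T$, $\phi\notin T$ and $\neg\phi\notin T$.

The \emph{extension} $E$ is obtained from $Th(W)$ by repeatedly passing from $T$ to $T+Cons(r)$, where $r$ is the greatest rule active in $T$, until no rule is active. We call such a passage a \emph{PDL step}. No rule is used twice and each step preserves consistency, so $E$ exists and is consistent. The set of \emph{non-blocked} rules, written $f(NBD(E))$ in \cite{YMR}, is
\begin{equation}
R:=\set{r\in\rd\mid Ante(r)\in E,\ \neg Cons(r)\notin E}.
\end{equation}

\subsection{The ASPIC\texorpdfstring{$^+$}{+} Instantiation}

\subsubsection{Arguments and Attacks}

The set $\alg$ of arguments is generated by three clauses, each producing an argument with conclusion $\phi$:
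\begin{enumerate}
\item $[\phi]$, where $\phi\in W$;
\item $[A_1,\ldots,A_n\to\phi]$, where $n\geq0$ and $Conc(A_1),\ldots,Conc(A_n)\models\phi$;\footnote{The strict rules are left implicit in \cite{YMR}. Any sound and complete system serves equally well below.}
\item $[A\Rightarrow\phi]$, where $(Conc(A)\Rightarrow\phi)\in\rd$. This rule is the \emph{top rule}.
\end{enumerate}
The \emph{subarguments} of $A$ are the arguments occurring in its construction, including $A$. The set of defeasible rules used in $A$ is $DR(A)$. For $K\subseteq\rd$, put
\[
Args(K):=\set{A\in\alg\mid DR(A)\subseteq K},\qquad Cn(K):=Conc(Args(K)).
\]
Compactness and induction on arguments give, respectively, the two halves of
\begin{equation}\label{eq:cn}
Cn(K)\text{ is deductively closed,}\qquad W\subseteq Cn(K)\subseteq Th(W\cup Cons(K)).
\end{equation}

An argument $A$ \emph{attacks $B$ on $B'$} iff $B'$ is a subargument of $B$ of the third kind, and one of $Conc(A)$, $Conc(B')$ is the negation of the other. The attack is a \emph{defeat} iff $B'$ is not strictly preferred to $A$.

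\subsubsection{Preferences as Weights}

Let $c_1,\ldots,c_N$ list $\rd$ from most to least preferred. In the \emph{disjoint elitist order} of \cite{YMR}, $B$ is strictly preferred to $A$ iff some rule of $DR(A)-DR(B)$ comes later in the list than every rule of $DR(B)-DR(A)$. In other words, the last rule on which the two sets differ belongs to $DR(A)$. By the usual comparison of binary numerals, this says that $w(A)>w(B)$, where
\begin{equation}\label{eq:w}
w(A):=\sum_{c_i\in DR(A)}2^i.
\end{equation}

More generally, a \emph{weight} is any map $w:\alg\to\mathbb{N}$ such that $w(B')\leq w(B)$ whenever $B'$ is a subargument of $B$. Lighter arguments are preferred, so the \emph{defeat graph} $\ang{\alg,\defeat}$ of $w$ is given by
\begin{equation}\label{eq:defeat}
A\defeat B\iff A\text{ attacks $B$ on some $B'$ with }w(A)\leq w(B').
\end{equation}
In particular, $A\defeat B$ implies $w(A)\leq w(B)$.\footnote{The formula for defeat in \cite{YMR} can also be read as allowing the comparison at any subargument of $B$ that contains $B'$. Our proofs are valid under that reading too.} The defeat graph \emph{of a list} is that of the weight in Equation \ref{eq:w}.

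\section{The Corrected Structure Preference Order}\label{sec:corr}

\subsection{Overview of the Problem}

The structure preference order of \cite[Section 4.2.3]{YMR}, retained in \cite[Equation 3.4]{YMRpo}, is the list $a_1,a_2,\ldots$ in which
\begin{equation}\label{eq:orig}
\begin{gathered}
a_i\text{ is the greatest rule not yet listed}\\
\text{whose antecedent is in }Cn(\set{a_1,\ldots,a_{i-1}}).
\end{gathered}
\end{equation}
We call it the \emph{original order}.\footnote{Rules that never qualify occur in no argument, so their position is immaterial. We append them in decreasing priority.} For its defeat graph, the representation theorem asserts that
\begin{enumerate}
\item $Args(R)$ is the stable extension, and
\item the conclusion set of the unique stable extension is $E$.
\end{enumerate}
The set $\set{a_1,\ldots,a_{i-1}}$ may contain blocked rules. Their consequents can then bring other rules into the list too early.

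\subsection{The Original Order Does Not Give the Correspondence}

The last three rules below are a reduced form of \cite[Example 4]{YMR}, the example that motivated the original order. The first rule undoes the rearrangement.

\begin{eg}\label{eg}
Let $p,q,u$ be distinct atoms, $W=\set{\neg u}$, and $r_1>r_2>r_3>r_4$, where
\[
r_1=(\top\Rightarrow u\wedge p),\quad r_2=(p\Rightarrow q),\quad r_3=(\top\Rightarrow\neg(p\wedge q)),\quad r_4=(\top\Rightarrow p).
\]
The facts block $r_1$. PDL applies $r_3$ and then $r_4$, which blocks $r_2$. Hence $E=Th(\set{\neg u,p,\neg q})$ and $R=\set{r_3,r_4}$. On the other hand, $a_1=r_1$ and $p\in Cn(\set{r_1})$, so the original order is $r_1,r_2,r_3,r_4$.
\end{eg}

\begin{thm}\label{thm:false}
In Example \ref{eg} with the original order, every complete extension contains $X:=[[\top\Rightarrow p]\Rightarrow q]$. Since $X\notin Args(R)$ and $q\notin E$, both parts of \cite[Theorem 4.5]{YMR} fail.
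\end{thm}

\begin{proof}
The argument $Z:=[[\neg u]\to\neg(u\wedge p)]$ has no attackers, so it belongs to every complete extension. It has weight $0$, so it defeats every argument that uses $r_1$.

Suppose $Y$ attacks $X$ without using $r_1$. Then $Y$ concludes $\neg p$ or $\neg q$. Neither sentence belongs to
\[
Cn(\set{r_2,r_4})\subseteq Th(\set{\neg u,p,q})\quad\text{or}\quad Cn(\set{r_2,r_3})=Th(\set{\neg u,\neg(p\wedge q)}).
\]
The equality holds because the theory on its right does not contain $p$, so $r_2$ is never applicable. Thus $Y$ uses both $r_3$ and $r_4$, and
\[
w(Y)\geq2^3+2^4>2^2+2^4=w(X).
\]
So $Y$ does not defeat $X$. Every defeater of $X$ therefore uses $r_1$, and $\set{Z}$ defends $X$.
\end{proof}

The faulty step in the original proof is Case 1.2.1.2, which claims that a blocked rule comes later in the order than the rules used to block it. Here $r_2$ comes before $r_3$ and $r_4$. Explosion is not the cause, since $p$ is obtained from $u\wedge p$ by conjunction elimination.

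\subsection{The Correction}

We still list a blocked rule when its turn comes, but do not use it to derive antecedents.

\begin{defn}\label{def}
Put $K_0:=\varnothing$ and write $T_i:=Cn(K_i)$. At step $i\geq1$, let $b_i$ be the greatest rule not yet listed whose antecedent is in $T_{i-1}$.
\begin{itemize}
\item If $\neg Cons(b_i)\in T_{i-1}$, then $b_i$ is \emph{rejected} and $K_i:=K_{i-1}$.
\item Otherwise $b_i$ is \emph{accepted} and $K_i:=K_{i-1}\cup\set{b_i}$.
\end{itemize}
After some number $m\leq N$ of steps no rule qualifies, and we append the remaining rules in decreasing priority. The list $b_1,\ldots,b_N$ is the \emph{corrected order}.
\end{defn}

Accepting every rule would give back Equation \ref{eq:orig}. The two orders therefore agree up to and including the first rejected rule. They agree entirely in \cite[Examples 5 and 6]{YMR}, where the order is computed. In Example \ref{eg} the corrected order is $r_1,r_3,r_4,r_2$.

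\section{Correspondence of Inferences}\label{sec:proof}

Fix an LPDT, and write $S:=Args(R)$.

\subsection{The Corrected Order Follows PDL}

\begin{lem}\label{lem:run}
We have $T_m=E$ and $K_m=R$, and hence $Conc(S)=E$. The rejected rules are exactly the rules outside $R$ whose antecedent is in $E$.
\end{lem}

\begin{proof}
Each rule of $K_i$ has its antecedent, and hence its consequent, in $T_i$. By Equation \ref{eq:cn}, $T_i=Th(W\cup Cons(K_i))$. So $T_0=Th(W)$, and accepting $b_i$ gives $T_i=T_{i-1}+Cons(b_i)$.

Once a rule is listed, its consequent or the negation of its consequent is known, so it is never active again. Hence every rule active in $T_{i-1}$ qualifies at step $i$, and no rule is active in $T_m$. If $b_i$ is active in $T_{i-1}$, it is therefore the greatest active rule, and step $i$ is a PDL step. If not, $T_i=T_{i-1}$. Thus $T_m=E$.

It follows that the rules with antecedent in $E$ are exactly $b_1,\ldots,b_m$. A rejected one has its negated consequent in $E$, so it is outside $R$. An accepted one has its consequent in the consistent set $E$, so it is in $R$.
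\end{proof}

\subsection{Uniqueness of Extensions}

Call an argument \emph{critical} iff it has the form $[A\Rightarrow\phi]$, with $A\in S$ and top rule outside $R$. Every argument outside $S$ has a critical subargument, namely any minimal subargument outside $S$.

The induction in the next proof follows the familiar pattern behind Dung's theorem that a well-founded framework has only one complete extension \cite[Theorem 30]{Dung}.

\begin{lem}\label{lem:key}
No member of $S$ attacks a member of $S$. Moreover, let $w$ be a weight such that
\begin{equation}\label{eq:star}
\text{every critical $B$ is attacked on $B$ by some $C\in S$ with }w(C)<w(B).\tag{$*$}
\end{equation}
Then $S$ is stable, and is the only complete extension of the defeat graph of $w$.
\end{lem}

\begin{proof}
An attack within $S$ would put the negated consequent of a rule of $R$ in $Conc(S)=E$, contrary to the definition of $R$. Applying (\ref{eq:star}) to a critical subargument shows that
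\begin{equation}\label{eq:descent}
\text{every $B\notin S$ is defeated by some $C\in S$ with }w(C)<w(B).
\end{equation}
So $S$ is stable.

Let $\ext$ be a complete extension. We show that each $A\in S$ is in $\ext$, by induction on $w(A)$. Any defeater $B$ of $A$ lies outside $S$, so it is defeated by some $C\in S$ with $w(C)<w(B)\leq w(A)$. By induction $C\in\ext$. Hence $\ext$ defends $A$, and $A\in\ext$. Finally, $\ext$ is conflict-free and contains $S$, which defeats everything else. So $\ext=S$.
\end{proof}

\subsection{The Representation Theorem}

\begin{thm}\label{thm:rep}
Take any LPDT, that is, a finite, totally ordered set of closed normal defaults with consistent facts. Let $E$ be its extension and $R$ its set of non-blocked rules. In the defeat graph of the corrected order:
\begin{enumerate}
\item $Args(R)$ is a stable extension, and there is no other complete extension;
\item the conclusion set of this unique stable extension is $E$.
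\end{enumerate}
\end{thm}

\begin{proof}
By Lemmas \ref{lem:run} and \ref{lem:key}, it suffices to check (\ref{eq:star}). The top rule of a critical argument $B$ is outside $R$ and has its antecedent in $Conc(S)=E$, so it is a rejected rule $b_i$. Rejection means that $\neg Conc(B)$ is the conclusion of some $C\in Args(K_{i-1})\subseteq S$. Since $C$ uses only rules listed before $b_i$,
\[
w(C)\leq2+\cdots+2^{i-1}<2^i\leq w(B).\qedhere
\]
\end{proof}

\section{Consequences of the Proof}\label{sec:cons}

\subsection{When the Original Statement Holds}

Condition (\ref{eq:star}) is also necessary. Lemma \ref{lem:key} thus covers every true instance of the uncorrected theorem.

\begin{thm}\label{thm:iff}
For an LPDT with the original order, the following are equivalent:
\begin{enumerate}
\item[(a)] condition (\ref{eq:star}) holds;
\item[(b)] $S$ is stable and is the only complete extension;
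\item[(c)] some stable extension has conclusion set $E$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma \ref{lem:key} gives (a)$\Rightarrow$(b). The equality $Conc(S)=E$ does not involve preferences, and gives (b)$\Rightarrow$(c).

Let $\ext$ be as in (c). It contains the subarguments of its members, since a defeater of a subargument defeats the whole argument. So each rule used in $\ext$ has its antecedent and consequent in $E$, and $\ext\subseteq S$. A critical $B$ is therefore defeated by some $C\in\ext\subseteq S$. The proper subarguments of $B$ lie in $S$, within which there are no attacks, so $C$ attacks on $B$ itself. We have $w(C)\leq w(B)$, and equality is impossible because $DR(C)\neq DR(B)$.
\end{proof}

\begin{cor}
The original statement holds for an LPDT in which either
\begin{enumerate}
\item at most one rule has both its antecedent and its negated consequent in $E$, or
\item every antecedent follows from $W$.
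\end{enumerate}
\end{cor}

\begin{proof}
In the first case at most one rule is rejected, and in the second both orders equal the given priority. Either way, the two orders agree up to and including every rejected rule. The check of (\ref{eq:star}) in Theorem \ref{thm:rep} uses no other positions.
\end{proof}

In Example \ref{eg} exactly two rules are rejected, so the bound in the first case is sharp.

\subsection{Normative Rationality and the Elitist Order}

Under the corrected order the only complete extension is $S$. It is closed under subarguments, and its conclusion set $E$ is consistent and deductively closed. These are the rationality postulates of Caminada and Amgoud \cite{CA}, so no separate analysis of the preference is required.

Nor is it necessary to ignore shared rules. Let $\rho(A)$ be the largest $i$ with $b_i\in DR(A)$, or $0$ if there is none. Then $\rho(A)>\rho(B)$ iff some rule of $A$ comes later than every rule of $B$, which is Prakken's strict elitist comparison \cite{Prakken}. The map $\rho$ is a weight, and the argument $C$ in the proof of Theorem \ref{thm:rep} satisfies $\rho(C)<i\leq\rho(B)$. Hence that theorem also holds for the ordinary elitist comparison over the corrected order.

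\section{Discussion and Conclusion}\label{sec:disc}

The representation theorem of \cite{YMR} fails because its order lets blocked defaults make other defaults applicable. With that corrected, it holds for every LPDT, and the grounded, preferred and stable semantics coincide. The instantiation, the set $Args(R)$ and the idea of ordering defaults as PDL meets them are all due to \cite{YMR}.

The correction has a cost. The original order tests only whether antecedents are derivable, whereas the corrected order also tests consistency, and so carries out the PDL computation. In this respect it resembles the attack relation of \cite{Pardo}. Appendix \ref{app} shows that both tests can be avoided if the preference may depend on the shape of an argument as well as on its set of rules. We make no claim about the principles for attack relations studied in \cite{Chen,Pardo}, or about the preference for partially ordered defaults in \cite{YMRpo}.

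\appendix

\section{A Preference Without Logical Tests}\label{app}

Number the rules of an LPDT by priority, $e_0>e_1>\cdots>e_{N-1}$. Define a weight $t$ by recursion on arguments:
\begin{align*}
t([\phi])&:=0,\\
t([A_1,\ldots,A_n\to\phi])&:=\max\set{0,t(A_1),\ldots,t(A_n)},\\
t([A\Rightarrow\phi])&:=\text{the least odd multiple of $2^k$ greater than $t(A)$,}
\end{align*}
where $e_k$ is the top rule in the last line. This depends only on the shape of the argument and the numbers of its rules.

\begin{thm}
For every LPDT, $S=Args(R)$ is stable and is the only complete extension of the defeat graph of $t$. Its conclusion set is $E$.
\end{thm}

\begin{proof}
We try the rules along the classical ruler sequence $0,1,0,2,0,1,0,3,\ldots$ of the Tower of Hanoi. Put $U_0:=Th(W)$. At each time $s$ that is a positive odd multiple of $2^k$, with $k<N$, we \emph{try} $e_k$: if it is active in $U_{s-1}$, we apply it and put $U_s:=U_{s-1}+Cons(e_k)$. In all other cases $U_s:=U_{s-1}$.

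\medskip\noindent\textit{1. This schedule computes $E$.} We claim that if $k\leq N$ and $2^k$ divides $s\geq1$, then none of $e_0,\ldots,e_{k-1}$ is active in $U_{s-1}$. This is vacuous for $k=0$. Assume it for some $k<N$, and let $2^{k+1}$ divide $s$. Only $e_k$ remains to be considered, and it is tried at time $s':=s-2^k$. If it is applied then, it is never active again. Otherwise none of $e_0,\ldots,e_k$ is active in $U_{s'-1}$. These are the only rules tried at times $s',\ldots,s-1$, so $U_{s-1}=U_{s'-1}$ and $e_k$ is still inactive.

By the claim, every application is a PDL step, and no rule is active in $U_{2^N-1}$. Hence $\bigcup_sU_s=E$, and every applied rule is in $R$.

\medskip\noindent\textit{2. We have $U_s=\set{Conc(A)\mid A\in S,\ t(A)\leq s}$.} For $\subseteq$, use induction on $s$. The right side contains $W$ and is deductively closed. If $(\theta\Rightarrow\phi)$ is applied at time $s$, then $\theta$ is concluded by some $A\in S$ with $t(A)<s$. So $[A\Rightarrow\phi]$ is in $S$ and has weight at most $s$.

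For $\supseteq$, we show $Conc(B)\in U_{t(B)}$ by induction on $B\in S$. Premises and strict steps are immediate. If $B=[A\Rightarrow\phi]$, its top rule is tried at time $s=t(B)$, when $Conc(A)\in U_{s-1}$. This rule is in $R$, so $\neg\phi\notin U_{s-1}$, and therefore $\phi\in U_s$.

\medskip\noindent\textit{3. Condition (\ref{eq:star}) holds.} Let $B=[A\Rightarrow\phi]$ be critical and put $s:=t(B)$. Its top rule is tried at time $s$, and $Conc(A)\in U_{s-1}$ by Step 2. The rule is outside $R$, so $\neg\phi\in E$ and $\phi\notin E$. It is thus not applied, and the only possible reason is that $\neg\phi\in U_{s-1}$. Step 2 now gives $C\in S$ with conclusion $\neg\phi$ and $t(C)<t(B)$. Lemmas \ref{lem:run} and \ref{lem:key} complete the proof.
\end{proof}

\end{document}
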